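# Concentrated and Diffuse Power-Expected-Posterior Priors in Count Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concentrated-reference (CR) and diffuse-reference (DR) power-expected-posterior (PEP) priors were designed for generalized linear models, but their consistency has been proved only for normal regression. We resolve the question for binomial and Poisson regression with a fixed number of bounded covariates, allowing for misspecification. The CR-PEP prior has an explicit limit and is consistent in both models, and the same holds for the DR-PEP prior in binomial regression. In Poisson regression the DR-PEP prior is inconsistent: the log Bayes factor in favour of an overfitted model can grow like $n/\log^2 n$, with an explicit constant. It is consistent for all coefficient values exactly when every inactive covariate has a linear conditional mean given the active ones. Otherwise it fails for almost all values. Milder diffusion of the reference does not help. If the reference likelihood is raised to a power $1/\psi_n\le1$, consistency holds for all designs if and only if $\psi_n-1=o(n^{-1/2}\log^{3/2}n)$.

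## 1 Introduction

### 1.1 Prelude

We study Bayesian variable selection for counts $\mathbf y=(y_1,\dots,y_n)$ with covariate vectors $x_i=(1,x_{i1},\dots,x_{ip})^\top$. A model $M_\ell$ is indexed by a set $\ell\subseteq\{0,\dots,p\}$ that contains $0$ and has $d_\ell=p_\ell+1$ elements. Its coefficients range over $\Theta_\ell=\{\beta\in\mathbb R^{p+1}:\beta_j=0\text{ for }j\notin\ell\}$. Under $M_\ell$ the responses are independent, with mass functions

$$
f(y_i\mid\eta_i)=h(y_i)\exp\{y_i\eta_i-b(\eta_i)\},\qquad \eta_i=x_i^\top\beta .
$$

We treat binomial regression with $N$ trials, where $b(\eta)=N\log(1+e^\eta)$, and Poisson regression, where $b(\eta)=e^\eta$.

Priors $\pi_\ell$ on the coefficients give marginal likelihoods $m_\ell(\mathbf y)$ and Bayes factors $BF_{\ell,k}=m_\ell(\mathbf y)/m_k(\mathbf y)$. Every model receives a fixed positive prior probability, for instance from a beta-binomial prior. A procedure is *consistent* if $\pi(M_T\mid\mathbf y)\to1$ in probability, where $M_T$ is the true model or, under misspecification, the smallest best-approximating model. Consistency is one of the criteria for objective model choice of Bayarri et al. (2012).

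### 1.2 Motivation

An expected-posterior prior (Pérez and Berger, 2002) averages a baseline posterior over imaginary data generated by a reference model. The PEP prior (Fouskakis et al., 2015; Fouskakis and Ntzoufras, 2016) tempers the imaginary likelihood, so that the imaginary sample should count as a single observation.

To reach non-normal models, Fouskakis et al. (2018) introduced two variants based on unnormalized power-likelihoods. The CR-PEP prior leaves the reference likelihood untempered, while the DR-PEP prior tempers it too. Their consistency in generalized linear models was supported by simulation. Fouskakis et al. (2020) proved that both variants match the BIC in normal regression, where the DR-PEP prior is the more parsimonious. They left other models open, expecting the unit-information theory of Kass and Wasserman (1995) to carry over.

We show that this expectation is correct for one variant and false for the other, and we determine when it fails.

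- The CR-PEP prior admits the Schwarz (1978) expansion in binomial and Poisson regression. So does the DR-PEP prior in binomial regression (Theorem 1).
- In Poisson regression the DR-PEP prior acts as if $1/\log n$ had been added to every count. The resulting term in the Bayes factor can overwhelm the BIC penalty (Theorem 2).
- Among all degrees of diffusion of the reference, only those in a shrinking window around the CR-PEP prior are consistent for every design (Theorem 3).
- The DR-PEP prior is consistent for all coefficient values precisely when the design satisfies a linearity condition (Theorem 4).

The closest earlier consistency theorem outside the normal model is due to Porwal and Rodriguez (2021). It concerns a different prior, based on a Laplace approximation, in logistic regression. Those authors also question whether the power parameter should enter the reference distribution, and Theorem 3 supports their view. Filippozzi et al. (2026) prove consistency for conjugate priors with fixed imaginary responses. The difficulty here is that the imaginary responses are random and their posterior distribution drifts to infinity.

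Section 2 defines the priors and states the assumptions. Section 3 contains the results and Section 4 a discussion. The longer proofs are in the Appendix.

## 2 Background Information

### 2.1 PEP prior variants

We use the default specification of Fouskakis et al. (2018). The imaginary sample $\mathbf y^*$ has size $n$ and the observed design, the power parameter is $\delta=n$, and the reference model is the intercept-only model. The baseline is Jeffreys' prior. Put

$$
B(\beta)=\frac1n\sum_i b(x_i^\top\beta),\qquad t=\frac1n\sum_i x_iy_i^*,\qquad a=\frac1n\sum_i y_i^* .
$$

The baseline density on $\Theta_\ell$ is then $J_\ell(\beta)=\det\{\nabla_\ell^2B(\beta)\}^{1/2}$, and the power-posterior is

$$
q_\ell(\beta\mid t)=\frac{J_\ell(\beta)e^{\beta^\top t-B(\beta)}}{Z_\ell(t)},\qquad Z_\ell(t)=\int_{\Theta_\ell}J_\ell(\beta)e^{\beta^\top t-B(\beta)}\,d\beta .
$$

Let $X_{I,\ell}$ be the submatrix of the design with rows $I$ and columns $\ell$. The Cauchy–Binet formula gives

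$$
J_\ell(\beta)\le n^{-d_\ell/2}\sum_{|I|=d_\ell}|\det X_{I,\ell}|\prod_{i\in I}b''(\eta_i)^{1/2}. \tag{2.1}
$$

As in Ibrahim and Laud (1991), changing variables to $(\eta_i)_{i\in I}$ in each nonzero term shows that $Z_\ell(t)<\infty$ for every $\mathbf y^*$.

Both variants are covered by giving the reference likelihood its own power $1/\psi$, with $\psi\ge1$:

$$
m^*_\psi(\mathbf y^*)=\int\prod_i f(y_i^*\mid\alpha)^{1/\psi}\,b''(\alpha)^{1/2}\,d\alpha,\qquad \pi_\ell(\beta)=\sum_{\mathbf y^*}q_\ell(\beta\mid t)\,m^*_\psi(\mathbf y^*). \tag{2.2}
$$

The CR-PEP prior has $\psi=1$ and the DR-PEP prior has $\psi=n$. Factors common to all models are ignored. With $S=\sum_ix_iy_i$ and log-likelihood $L_n(\beta)=\beta^\top S-nB(\beta)$, we obtain

$$
m_\ell(\mathbf y)=\sum_{\mathbf y^*}m^*_\psi(\mathbf y^*)\frac{\widetilde Z_\ell(t)}{Z_\ell(t)},\qquad \widetilde Z_\ell(t)=\int_{\Theta_\ell}J_\ell(\beta)e^{\beta^\top(S+t)-(n+1)B(\beta)}\,d\beta .
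$$

### 2.2 Assumptions and notation

The following assumptions hold in all asymptotic statements.

1. The pairs $(x_i,y_i)$ are independent copies of $(x,Y)$, and $p$ is fixed.
2. The covariates satisfy $|x|\le c_x$, and $E\,xx^\top$ is positive definite.
3. The response takes values in the support of $h$, and $EY^2<\infty$.
4. The equation $E[x\{Y-b'(x^\top\beta^\circ)\}]=0$ has a solution $\beta^\circ$, which is then unique.

The target model is $T=\{0\}\cup\{j:\beta^\circ_j\ne0\}$. This covers both the M-closed case, where the working model is correct, and the M-open case, where it is not. Define

$$
H_\ell=E\{b''(x^\top\beta^\circ)x_\ell x_\ell^\top\},\qquad \widehat L_\ell=\sup_{\Theta_\ell}L_n .
$$

By the standard theory of concave likelihoods, $\widehat L_\ell=L_n(\beta^\circ)+O_P(1)$ if $\ell\supseteq T$. Otherwise $\widehat L_\ell\le L_n(\beta^\circ)-cn$ for large $n$.

The letters $c,C$ denote positive constants that do not depend on $n$, $\psi$ or $\mathbf y^*$. The symbol $\asymp$ means equality up to such constants, and $e_0$ is the intercept direction. We work on the almost sure event on which $S/n$ converges and $B$ and its derivatives converge locally uniformly. In proofs of $O_P$ statements we restrict further to an event of probability arbitrarily close to one, on which the $O_P$ bounds hold with fixed constants.

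Both families satisfy $e^{-|\eta|}/4\le b''\le b'\le b$. Hence, for large $n$,

$$
ce^{-C|\beta|}\le J_\ell(\beta)\le CB(\beta)^{d_\ell/2}. \tag{2.3}
$$

## 3 Properties of PEP variants in count regression

### 3.1 Power-posterior component

For $u\in\mathbb R^{p+1}$ let $B_\ell^*(u)=\sup_{\Theta_\ell}\{\beta^\top u-B(\beta)\}$, with maximizer $\hat\beta_\ell(u)$. Put

$$
I_\ell(\kappa,u)=\kappa^{d_\ell/2}\int_{\Theta_\ell}J_\ell(\beta)e^{\kappa\{\beta^\top u-B(\beta)\}}\,d\beta .
$$

**Lemma 1.** *Fix $\beta_1\in\Theta_\ell$ and let $u_1=E\{x\,b'(x^\top\beta_1)\}$. There is $r>0$ such that the following hold for large $n$, all $|u-u_1|\le r$ and all $\kappa\ge1$. The maximizer exists and $|\hat\beta_\ell(u)-\beta_1|\le1$. Moreover, with $s=|\beta-\hat\beta_\ell(u)|$,*

$$
J_\ell(\beta)e^{\kappa\{\beta^\top u-B(\beta)-B_\ell^*(u)\}}\le Ce^{-c\kappa\min(s,s^2)},\qquad I_\ell(\kappa,u)\asymp e^{\kappa B^*_\ell(u)}. \tag{3.1}
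$$

*Proof.* On $|\beta-\beta_1|\le2$ the Hessian of $B$ has eigenvalues in $[c,C]$. Also $|\nabla B(\beta_1)-u|\le2r$. For small $r$ this locates the maximizer.

The convex function $g(\beta)=B^*_\ell(u)-\beta^\top u+B(\beta)$ satisfies $g\asymp s^2$ for $s\le1$, and hence $g\ge cs$ for $s\ge1$. Therefore $B\le g+C(1+s)\le C(1+g)$, and (2.3) gives $J_\ell\le Ce^{g/2}$. This proves the pointwise bound, and with it the upper bound on $I_\ell$. Integrating over $s\le\kappa^{-1/2}$ gives the lower bound. ∎

The rest of this subsection concerns the Poisson model. Adding $\log a$ to the intercept multiplies $B$ by $a$ and $J_\ell$ by $a^{d_\ell/2}$. Hence

$$
Z_\ell(t)=a^aI_\ell(a,t/a)\quad(a>0),\qquad Z_\ell(t)\ge c\,(a/e)^a\quad\text{for every }\mathbf y^*. \tag{3.2}
$$

To prove the inequality when $a\ge1$, restrict $I_\ell$ to the ball $|\beta|\le a^{-1/2}$. On that ball $B(\beta)\le1+\beta^\top\bar x+C/a$, where $\bar x$ is the mean of the $x_i$. Now apply Jensen's inequality to $e^{a\beta^\top(t/a-\bar x)}$. When $a<1$, restrict $Z_\ell$ to $|\beta|\le1$.

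The same scaling shows that $B(\beta)$ has a Gamma$(a+d_\ell/2,1)$ distribution under $q_\ell(\cdot\mid t)$. Maximizing $L_n$ over the intercept gives

$$
L_n(\beta)\le\widehat L_\ell+n\bar y\,\varphi\{B(\beta)/\bar y\},\qquad \varphi(v)=\log v-v+1\le\min(0,\log2-v/2).
$$

Since $\varphi\le0$, we may replace the factor $n$ by $a\wedge n$. Integrating against the gamma distribution, and using $\bar y\to EY$, yields for every $\ell$ and $\mathbf y^*$

$$
\frac{\widetilde Z_\ell(t)}{Z_\ell(t)}\le\exp\{\widehat L_\ell+Ca-a\log(a\wedge n)\}. \tag{3.3}
$$

### 3.2 Limiting priors and the Schwarz expansion

For a mean value $m$, define the probability density on $\Theta_\ell$

$$
q_\ell^\infty(\beta\mid m)\propto\det\big[E\{b''(x^\top\beta)x_\ell x_\ell^\top\}\big]^{1/2}\exp\big[E\{m\,x^\top\beta-b(x^\top\beta)\}\big].
$$

This is the conjugate prior of Chen and Ibrahim (2003), with unit weight and prior guess $m$, multiplied by Jeffreys' prior.

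**Theorem 1.** *Consider the CR-PEP prior in binomial or Poisson regression, or the DR-PEP prior in binomial regression. Almost surely, and up to a factor common to all models, $\pi_\ell$ converges locally uniformly to the positive continuous function*

$$
\pi_\ell^\infty(\beta)=\int q_\ell^\infty\{\beta\mid b'(\alpha)\}\,b''(\alpha)^{1/2}\,d\alpha\quad\text{(CR)},\qquad \pi_\ell^\infty(\beta)=q_\ell^\infty(\beta\mid N/2)\quad\text{(DR)}.
$$

*For $\ell\supseteq T$,*

$$
\log m_\ell(\mathbf y)=\widehat L_\ell-\frac{d_\ell}2\log\frac n{2\pi}-\frac12\log\det H_\ell+\log\pi_\ell^\infty(\beta^\circ)+o(1).
$$

*For $\ell\not\supseteq T$ we have $BF_{\ell,T}\le e^{-cn}$ for large $n$. These procedures are therefore consistent.*

The proof is in Appendix A.

### 3.3 Marginal likelihood in Poisson regression

From now on the working model is Poisson, and $\psi=\psi_n\ge1$ is an arbitrary sequence. Define

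$$
\tau_n=\Big(1-\frac1{\psi_n}\Big)\frac{\sqrt n}{\log n},\qquad \Delta_\ell=(Ex_\ell)^\top H_\ell^{-1}(Ex_\ell).
$$

Let $\mu=e^{x^\top\beta^\circ}$. Then $\Delta_\ell$ is the squared norm of the projection of $1/\mu$ on the span of $x_\ell$, in the inner product $\langle g_1,g_2\rangle=E(\mu g_1g_2)$. In particular, $\Delta_\ell$ is nondecreasing in $\ell$.

We say that $\ell\supseteq T$ satisfies the *linearity condition* if $E(x_j\mid x_T)$ is an affine function of the active covariates for every $j\in\ell\setminus T$.

**Theorem 2.**

*(a) If $\ell\not\supseteq T$, then $BF_{\ell,T}\le e^{-cn}$ with probability tending to one.*

*(b) If $\ell\supseteq T$ and $k=d_\ell-d_T$, then*

$$
\log BF_{\ell,T}=-\frac k2\log n+\Big\{\frac{\kappa_n}2(\Delta_\ell-\Delta_T)+o_P(1)\Big\}\tau_n^2+O_P(1+\tau_n),
$$

*where $\kappa_n$, which may be random, lies between two absolute positive constants. For the DR-PEP prior one may take $\kappa_n=1$, so that*

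$$
\frac{\log^2n}{n}\,\log BF_{\ell,T}\ \longrightarrow\ \frac{\Delta_\ell-\Delta_T}2\quad\text{in probability}. \tag{3.4}
$$

*(c) If $\ell\supseteq T$ satisfies the linearity condition, then $BF_{\ell,T}=O_P(n^{-k/2})$.*

The proof has two steps. We first condition on the imaginary mean $a$, and then find where its posterior distribution lies.

Let $E_a$ denote expectation for $n$ independent draws from a log-concave mass function $h_n$ on $\{0,1,\dots\}$, conditioned to have mean $a$. Put $m_\ell(\mathbf y\mid a)=E_a\{\widetilde Z_\ell(t)/Z_\ell(t)\}$. The reference (2.2), given $a$, is the case $h_n(y)\propto(y!)^{-1/\psi}$. Thus

$$
m_\ell(\mathbf y)=\sum_a\mu_n(a)\,m_\ell(\mathbf y\mid a),
$$

where $a$ runs over the nonnegative multiples of $1/n$, and $\mu_n(a)$ is the total reference mass of the samples with mean $a$.

**Proposition 1.** *Let $\ell\supseteq T$, $\epsilon_n\to0$ and $\tau=a/\sqrt n$. Uniformly in $h_n$ and $1\le a\le\epsilon_nn$,*

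$$
\log m_\ell(\mathbf y\mid a)=L_n(\beta^\circ)-\frac{d_\ell}2\log n+w_n(a)+\Big\{\frac{\Delta_\ell}2+o_P(1)\Big\}\tau^2+O_P(1+\tau), \tag{3.5}
$$

*where $w_n(a)=-a\log a+O(a)$ does not depend on $\ell$. Under the linearity condition, $m_\ell(\mathbf y\mid a)\le O_P(n^{-k/2})\,m_T(\mathbf y\mid a)$ uniformly on the same range. Uniformly in $a<1$, we have $m_\ell(\mathbf y\mid a)\le O_P(n^{-d_\ell/2})\,e^{L_n(\beta^\circ)}$.*

The proof is in Appendix B. Since $h_n$ is arbitrary, the proposition applies to many references other than (2.2). It shows that the BIC penalty can be overturned once the imaginary mean reaches the order $\sqrt{n\log n}$.

For the second step, let $A=(1-1/\psi)n$ and $\lambda_C(a)=\mu_n(a)\exp\{Ca-a\log(a\wedge n)\}$.

**Lemma 2.** *There is an absolute constant $K\ge2$ such that the following hold for each fixed $C>0$ and large $n$.*

*(i) If $A\ge\sqrt n$ and $a_*=\lceil A/\log n\rceil$, then*

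$$
\sum_{a\notin[a_*/K,\,Ka_*]}\lambda_C(a)\le e^{-A}\lambda_{-C}(a_*).
$$

*When $\psi=n$, the interval can be replaced by $[(1-\epsilon)a_*,(1+\epsilon)a_*]$ for any $\epsilon>0$, with $e^{-c_\epsilon n}$ in place of $e^{-A}$.*

*(ii) If $A<\sqrt n$, then*

$$
\sum_{a>K\sqrt n}\lambda_C(a)\le e^{-\sqrt n}\lambda_{-C}(1),\qquad \sum_{a<1}\mu_n(a)\le K\sum_{1\le a<2}\mu_n(a).
$$

The proof is in Appendix C. The lemma marks the departure from the normal model. There, the total mass of a power-likelihood does not depend on the mean. For Poisson data it grows with the mean, and the $n$ imaginary observations compound this growth.

*Proof of Theorem 2.* Let $\mathcal A_n=[a_*/K,Ka_*]$ if $A\ge\sqrt n$, and $\mathcal A_n=[1,K\sqrt n]$ otherwise. Proposition 1 applies on $\mathcal A_n$. For $\ell\supseteq T$ it gives

$$
\mu_n(a)\,m_\ell(\mathbf y\mid a)\ge cn^{-d_\ell/2}e^{L_n(\beta^\circ)}\lambda_{-C}(a),\qquad a\in\mathcal A_n. \tag{3.6}
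$$

By (3.3), $\mu_n(a)m_\ell(\mathbf y\mid a)\le e^{\widehat L_\ell}\lambda_C(a)$ for all $a$ and all $\ell$. Lemma 2 therefore shows that the values outside $\mathcal A_n$ contribute a vanishing fraction of $m_\ell(\mathbf y)$, except possibly for $a<1$ in case (ii). By Proposition 1 and the last inequality of Lemma 2, those values contribute at most a constant times the values in $[1,2)$. Hence

$$
m_\ell(\mathbf y)\asymp\sum_{a\in\mathcal A_n}\mu_n(a)\,m_\ell(\mathbf y\mid a),\qquad \ell\supseteq T .
$$

Up to constants, $BF_{\ell,T}$ is thus a weighted average of the ratios $m_\ell(\mathbf y\mid a)/m_T(\mathbf y\mid a)$ over $\mathcal A_n$. Part (c) follows from Proposition 1.

For (b), apply (3.5) to these ratios. In case (i), $\tau/\tau_n$ lies between $1/K$ and $2K$. In case (ii), both $\tau$ and $\tau_n$ are bounded. When $\psi=n$, use the narrower interval and let $\epsilon\to0$.

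For (a), Lemma 2 and $\max\mathcal A_n=o(n)$ give $\sum_a\lambda_C(a)\le e^{o(n)}\sum_{\mathcal A_n}\lambda_{-C}(a)$. Combine this with (3.3), with (3.6) for $M_T$, and with $\widehat L_\ell\le L_n(\beta^\circ)-cn$. ∎

### 3.4 Model selection consistency

We begin with the test for an interaction in a $2\times2$ layout.

**Example.** Let $x_1,x_2$ be independent uniform signs and let $x_3=x_1x_2$. Suppose $Y$ is Poisson with mean $\mu=\exp(\alpha+\gamma_1x_1+\gamma_2x_2)$, where $\gamma_1\gamma_2\ne0$. Then $T=\{0,1,2\}$. Let $M_F$ denote the full model.

In the inner product of Section 3.3, the orthogonal complement of $1,x_1,x_2$ is spanned by $x_1x_2/\mu$. Hence

$$
\Delta_F-\Delta_T=\frac{\{E(x_1x_2/\mu)\}^2}{E(1/\mu)}=e^{-\alpha}\,\frac{\sinh^2\gamma_1\,\sinh^2\gamma_2}{\cosh\gamma_1\,\cosh\gamma_2}>0. \tag{3.7}
$$

By (3.4), the DR-PEP posterior probability of the nonexistent interaction tends to one.

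Adding a constant to the cells of a table is known to distort log-linear inference (Agresti and Yang, 1987). The DR-PEP prior makes such an addition implicitly.

**Theorem 3.** *In Poisson regression, the prior (2.2) is consistent for every distribution satisfying the assumptions of Section 2.2 if and only if*

$$
\psi_n-1=o\big(n^{-1/2}\log^{3/2}n\big).
$$

*If this condition fails, consistency fails for a correctly specified $2\times2$ layout. In particular, $\psi=1$ is the only consistent constant choice.*

*Proof.* The condition is equivalent to $\tau_n^2=o(\log n)$. If it holds, parts (a) and (b) of Theorem 2 give $BF_{\ell,T}\to0$ for every $\ell\ne T$.

If it fails, then $\tau_n^2\ge c\log n$ along a subsequence. The difference (3.7) can be made arbitrarily large by decreasing $\alpha$, while $\kappa_n$ has an absolute lower bound. For a suitable fixed $\alpha$, part (b) gives $BF_{F,T}\to\infty$ along that subsequence. ∎

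The next theorem identifies the designs on which a diffuse reference is safe.

**Theorem 4.** *Fix the distribution of $x$ and the set $T$. Consider the DR-PEP prior, or more generally any $\psi_n$ with $\tau_n^2/\log n\to\infty$. Exactly one of the following holds.*

*(i) $E(x_j\mid x_T)$ is affine for every $j\notin T$. The procedure is then consistent for every response distribution with target model $M_T$.*

*(ii) Some $E(x_j\mid x_T)$ is not affine. Then $\pi(M_T\mid\mathbf y)\to0$ in probability for Lebesgue-almost every $\beta^\circ\in\Theta_T$, even if the Poisson model is correct. For the DR-PEP prior and these $\beta^\circ$,*

$$
\log\pi(M_T\mid\mathbf y)=-\{\Delta_F-\Delta_T+o_P(1)\}\frac{n}{2\log^2n},\qquad \Delta_F>\Delta_T .
$$

*Proof.* Case (i) follows from parts (a) and (c) of Theorem 2.

For (ii), write $x_T=(1,w)$. An affine change of coordinates lets us assume $Ew=0$. Let $\gamma$ be the vector of slopes, and let $E_\gamma$ denote expectation under the covariate distribution tilted by $e^{\gamma^\top w}$.

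By block inversion, $\Delta_{T\cup\{j\}}-\Delta_T$ is a positive multiple of $R(\gamma)^2$, where

$$
R(\gamma)=E_\gamma x_j-\operatorname{Cov}_\gamma(x_j,w)\operatorname{Cov}_\gamma(w)^{-1}E_\gamma w-Ex_j .
$$

The function $R$ is real analytic. It suffices to show that $R\equiv0$ forces $E(x_j\mid w)$ to be affine, because a nonzero analytic function vanishes only on a null set.

Near $\gamma=0$, use $m=E_\gamma w$ as an analytic coordinate and write $G(m)=E_\gamma x_j$. By the chain rule, $\nabla G=\operatorname{Cov}_\gamma(w)^{-1}\operatorname{Cov}_\gamma(w,x_j)$. Thus $R\equiv0$ reads

$$
G(m)-m^\top\nabla G(m)=G(0).
$$

The operator on the left multiplies the terms of degree $r$ in the Taylor series of $G$ by $1-r$. All terms of degree at least two must therefore vanish, and $G(m)=G(0)+v^\top m$ for some vector $v$. Equivalently,

$$
E\big[\{x_j-G(0)-v^\top w\}e^{\gamma^\top w}\big]=0\quad\text{for all small }\gamma .
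$$

Uniqueness of Laplace transforms gives $E(x_j\mid w)=G(0)+v^\top w$.

Hence in case (ii) we have $\Delta_F\ge\Delta_{T\cup\{j\}}>\Delta_T$ for almost every $\beta^\circ$, and Theorem 2(b) gives $BF_{F,T}\to\infty$. The rate follows from (3.4), because $-\log\pi(M_T\mid\mathbf y)=\max_\ell\log BF_{\ell,T}+O(1)$. ∎

The condition in (i) is of the type used by Li and Duan (1989) to study misspecified links. It holds for independent covariates and for elliptically distributed ones. Asymptotic experiments on such designs therefore cannot reveal the failure. It typically fails when the candidates include interactions or polynomial terms.

### 3.5 Estimation and hyper-priors

Estimation is affected on every design, including those in Theorem 4(i).

**Corollary 1.** *Under the DR-PEP prior and a Poisson model $M_\ell$ with $\ell\supseteq T$, the posterior distribution of $(\beta_\ell-\beta_\ell^\circ)\log n$ converges in probability to the point mass at $H_\ell^{-1}Ex_\ell\ne0$.*

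*Proof.* By the proof of Theorem 2, $a\log n/n\to1$ in posterior probability. By (B.3) below, $t/a\to Ex$ in the same sense. Given such a $\mathbf y^*$, Lemma 1 puts the posterior of $\beta$ within $O(n^{-1/2})$ of $\hat\beta_\ell\{(S+t)/(n+1)\}$. By (B.2), this point is $\beta^\circ_\ell+\{H_\ell^{-1}Ex_\ell+o_P(1)\}/\log n$. ∎

Fouskakis et al. (2018) also place a hyper-prior on $\delta$. For the DR-PEP prior this means using the power $1/\delta$ in the power-posterior and setting $\psi=\delta$. In the Poisson model $m^*_\delta$ has infinite total mass, so its normalization is a matter of convention. We consider (2.2) as it stands, with no further factor depending on $\delta$.

**Proposition 2.** *Fix $n\ge2$, any counts $\mathbf y$, and a design of full column rank. For large $\delta$, the Poisson DR-PEP marginal likelihood given $\delta$ is at least $c\,\delta^{n-p_\ell/2}(\log\delta)^{-n}$. It therefore has an infinite integral under every hyper-prior whose density is eventually at least $c\delta^{-2}$.*

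This covers the usual hyper-$g$ and hyper-$g/n$ densities of Liang et al. (2008). The proof is in Appendix D.

## 4 Discussion

The two PEP variants are nearly interchangeable in normal regression, but they differ sharply for Poisson data. The CR-PEP prior keeps its unit-information interpretation. It has a non-degenerate limit and gives BIC-type marginal likelihoods in the M-closed and M-open cases.

The DR-PEP prior also gives the imaginary sample the weight of one observation. However, that observation has size about $n/\log n$. This biases the coefficients by an amount of order $1/\log n$. Outside the designs of Theorem 4(i), it also creates strong evidence for inactive covariates. By Theorem 3, no fixed compromise between the two variants avoids the problem. Of the two, the CR-PEP prior is the one to use in log-linear models.

Our results assume fixed $p$, bounded covariates, canonical links, the Jeffreys baseline and, except in Proposition 2, $\delta=n$. They are asymptotic and do not say at what sample size the failure becomes visible. We have not determined what happens on the exceptional null set in Theorem 4(ii). Negative binomial and gamma regression, and the CR-PEP prior with random $\delta$, are natural next cases.

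## Appendix

### A Proof of Theorem 1

*A global bound.* Restrict the integral $Z_\ell(t)$ to the points $\beta'=\beta+2e_0+u$, with $u\in\Theta_\ell$ and $|u|\le1/c_x$. At these points every linear predictor has increased by an amount in $[1,3]$. Hence $\beta'^\top t\ge\beta^\top t+a$ and $B(\beta')\le e^3B(\beta)$. With (2.3), this gives

$$
q_\ell(\beta\mid t)\le\exp[C\{1+|\beta|+B(\beta)\}-a]. \tag{A.1}
$$

*Convergence of the priors.* Suppose $t\to b'(\alpha)Ex$. Lemma 1, with $\beta_1=\alpha e_0$ and $\kappa=1$, supplies an integrable envelope for the integrand of $Z_\ell(t)$. So $q_\ell(\cdot\mid t)\to q_\ell^\infty\{\cdot\mid b'(\alpha)\}$ locally uniformly.

The CR-PEP prior equals $\int E^{\alpha}\{q_\ell(\beta\mid t)\}\,b''(\alpha)^{1/2}\,d\alpha$, where under $E^\alpha$ the $y_i^*$ are independent draws from $f(\cdot\mid\alpha)$. For fixed $\alpha$, Chebyshev's inequality gives $t\to b'(\alpha)Ex$ in probability. Moreover,

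$$
E^\alpha e^{-a}=e^{n\{b(\alpha-1/n)-b(\alpha)\}}\le e^{-b'(\alpha-1)},\qquad \int b''(\alpha)^{1/2}e^{-b'(\alpha-1)}\,d\alpha<\infty .
$$

By (A.1) and dominated convergence, $\pi_\ell\to\pi_\ell^\infty$ locally uniformly.

For the binomial DR-PEP prior, $m_n^*(\mathbf y^*)=Z_0(a)\prod_ih(y_i^*)^{1/n}$. Here $Z_0$ is the normalizing constant of the intercept-only model, which is positive and continuous on $[0,N]$. After normalization, the product is the law of $n$ independent variables whose common distribution tends to the uniform distribution on $\{0,\dots,N\}$. So $t\to(N/2)Ex$ in probability. Bounded convergence gives the stated limit, after division by $Z_0(N/2)$.

*Laplace expansion.* In each case (A.1) gives $\pi_\ell(\beta)\le\exp[C\{1+|\beta|+B(\beta)\}]$. For $n>C$ the function $(L_n+CB)/n$ is concave on $\mathbb R^{p+1}$. It converges locally uniformly to a strictly concave function with maximum at $\beta^\circ$. Consequently, for each $r>0$ and large $n$,

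$$
e^{L_n(\beta)}\pi_\ell(\beta)\le\exp\{L_n(\beta^\circ)-c_rn|\beta-\beta^\circ|\}\qquad\text{when }|\beta-\beta^\circ|\ge r .
$$

If $\ell\not\supseteq T$, this bound holds on all of $\Theta_\ell$ for small $r$. If $\ell\supseteq T$, it reduces $m_\ell(\mathbf y)$ to an integral over an arbitrarily small ball. On that ball $\pi_\ell$ is uniformly close to $\pi_\ell^\infty(\beta^\circ)$, and $-\nabla^2_\ell L_n/n$ is uniformly close to $H_\ell$. Gaussian integration around the maximum likelihood estimate gives the expansion. Consistency follows because $\widehat L_\ell-\widehat L_T=O_P(1)$ for $\ell\supseteq T$. ∎

### B Proof of Proposition 1

*Step 1: concentration of the imaginary sample.* For $a\ge1$ write

$$
t=a\bar x+\tau\xi,\qquad \xi=\frac1{a\sqrt n}\sum_ix_i(y_i^*-a).
$$

Under $E_a$ each $y_i^*$ has mean $a$. Its mass function is log-concave, being proportional to the product of $h_n$ and a reflected convolution power of $h_n$. Its survival function is therefore submultiplicative. Markov's inequality then gives $P(y_i^*\ge3ja)\le2^{-j}$ for integers $j\ge0$, so $E_ae^{y_i^*/(6a)}\le C$.

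Independent log-concave variables are negatively associated conditionally on their sum (Efron, 1965; Joag-Dev and Proschan, 1983). In particular, the expectation of a product of nonnegative increasing functions of distinct coordinates is at most the product of the expectations.

Since $\sum_i(y_i^*-a)=0$, we may add a constant to the coefficients $\theta^\top x_i$ in $\theta^\top\xi$ to make them all nonnegative. This gives $E_ae^{\theta^\top\xi}\le e^{C|\theta|^2}$ for $|\theta|\le c\sqrt n$. We also have $|\xi|\le2c_x\sqrt n$ always. Chernoff's bound now yields

$$
P(|\xi|>s)\le Ce^{-cs^2}\qquad\text{for all }s\ge0. \tag{B.1}
$$

*Step 2: the numerator.* Let $u^+=(S+t)/(n+1)$ and $v=S+t-(n+1)\nabla B(\beta^\circ)$. Then $v=t+O_P(\sqrt n)$, because $S-n\nabla B(\beta^\circ)$ is a centred sum with finite variance. Also $|t|\le c_xa=o(n)$. Lemma 1, with $\beta_1=\beta^\circ$ and $\kappa=n+1$, gives

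$$
\widetilde Z_\ell(t)\asymp n^{-d_\ell/2}\exp\{L_n(\beta^\circ)+\beta^{\circ\top}t+Q_\ell\},
$$

where $Q_\ell=(n+1)\{B_\ell^*(u^+)-\beta^{\circ\top}u^++B(\beta^\circ)\}\ge0$. Taylor expansion gives, uniformly in $\mathbf y^*$,

$$
\hat\beta_\ell(u^+)-\beta_\ell^\circ=\frac{\{H_\ell^{-1}+o(1)\}v_\ell}n,\qquad Q_\ell=\frac{v_\ell^\top\{H_\ell^{-1}+o(1)\}v_\ell}{2n}\le C(1+\tau^2). \tag{B.2}
$$

These estimates also hold for $a<1$. Together with (3.2), they prove the last assertion of the proposition.

*Step 3: the denominator.* Let $R_\ell=(a/e)^a/Z_\ell(t)$. By (3.2), $R_\ell\le C$. For a constant $K_0$ let $\mathcal G=\{|\xi|\le K_0(1+\tau)\}$. On $\mathcal G$ we have $t/a=\bar x+\xi/\sqrt n\to Ex$ uniformly. Lemma 1, with $\beta_1=0$ and $\kappa=a$, then gives

$$
R_\ell\asymp e^{-D_\ell},\qquad D_\ell=a\{B_\ell^*(t/a)+1\}.
$$

Since $B(0)=1$ and $\nabla B(0)=\bar x$, on $\mathcal G$ we have $0\le D_\ell\le Ca|\xi|^2/n=o(1+\tau^2)$.

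*Step 4: averaging.* Steps 2 and 3 give

$$
m_\ell(\mathbf y\mid a)\asymp n^{-d_\ell/2}e^{L_n(\beta^\circ)+a\beta^{\circ\top}\bar x}(e/a)^a\,E_a(V_\ell),\qquad V_\ell=R_\ell\,e^{\tau\beta^{\circ\top}\xi+Q_\ell}.
$$

By (B.1), $\xi$ lies in a fixed ball with probability at least $1/2$, so $E_aV_\ell\ge ce^{-C\tau}$. On the other hand, $V_\ell\le Ce^{C\tau|\xi|+C\tau^2}$ everywhere. Taking $K_0$ large in (B.1) therefore gives

$$
E_a(V_\ell;\mathcal G^c)\le\tfrac12e^{-\tau^2}E_aV_\ell. \tag{B.3}
$$

The same inequality holds with $e^{\tau\beta^{\circ\top}\xi}$ in place of $V_\ell$.

On $\mathcal G$ we have $v/\sqrt n=\tau\{Ex+o(1)\}+O(1)$. By (B.2),

$$
Q_\ell=\{\Delta_\ell/2+o(1)\}\tau^2+O(1+\tau).
$$

This proves (3.5), with

$$
w_n(a)=a(1+\beta^{\circ\top}\bar x)-a\log a+\log E_ae^{\tau\beta^{\circ\top}\xi}.
$$

The last term lies in $[0,C\tau^2]$, and $\tau^2\le a$, so $w_n(a)=-a\log a+O(a)$.

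*Step 5: the linearity condition.* Write $E(x_{\ell\setminus T}\mid x_T)=\Gamma x_T$. For any vector $u$ put $u_z=u_{\ell\setminus T}-\Gamma u_T$, and let $z_i=(x_i)_z$.

Since $E(z\mid x_T)=0$, the definition of $\beta^\circ$ gives $E(zY)=0$. So $S_z=O_P(\sqrt n)$. Furthermore,

$$
\sup_{\beta\in\Theta_T,\ |\beta|\le C}\Big|\frac1n\sum_iz_ie^{x_i^\top\beta}\Big|=O_P(n^{-1/2}),
$$

because these functions have mean zero and form a bounded Lipschitz parametric class, which is Donsker (van der Vaart, 1998, Example 19.7).

Let $u$ be either $u^+$ or $t/a$, with $\mathbf y^*\in\mathcal G$. At $\hat\beta_T(u)$, the gradient $u-\nabla B$ has zero components in $T$. By the last display, its components in $\ell\setminus T$ equal $u_z+O(n^{-1/2})$. The two-sided Hessian bounds show that $B_\ell^*(u)-B_T^*(u)$ is comparable to the squared norm of these components. Applying this to the two values of $u$ gives

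$$
Q_\ell-Q_T\le C\Big(1+\frac{|t_z|^2}n\Big),\qquad D_\ell-D_T\ge c\,\frac{|t_z|^2}a-C\,\frac an .
$$

Since $a=o(n)$, the second quantity absorbs the first, up to a constant. Thus $V_\ell\le CV_T$ on $\mathcal G$, and (B.3) completes the proof. ∎

### C Proof of Lemma 2

Let $P_a$ be the Poisson mass function with mean $a$. Put $\omega=1-1/\psi$ and $s=na$, and define

$$
W(a)=\sum_{y_1+\dots+y_n=s}\ \prod_iP_a(y_i)^{1/\psi}.
$$

Evaluating the integral in (2.2) gives

$$
\mu_n(a)=(\psi/n)^{1/2}\,W(a)\,\Gamma(r+\tfrac12)(e/r)^r,\qquad r=s/\psi .
$$

By Stirling's formula, $\Gamma(r+\frac12)(e/r)^r$ is bounded above and below on $r\ge0$. We may therefore replace $\mu_n$ by $W$ throughout.

*Step 1: the size of $W$.* For $a\ge1$ let $\rho(a)=a^{\omega/2}(a\wedge\psi)^{1/2}$. Considering $\psi\le2$ and $\psi>2$ separately shows that, for $a'\ge a\ge1$,

$$
\frac\omega2\log\frac{a'}a\ \le\ \log\frac{\rho(a')}{\rho(a)}\ \le\ 2\omega\log\frac{a'}a+\omega. \tag{C.1}
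$$

We claim that, with an absolute constant $C_1$,

$$
W(a)\le e^{C_1A}\rho(a\vee1)^n\quad\text{for all }a,\qquad W(a)\ge\frac{e^{-C_1A}\rho(a)^n}{C_1na}\quad\text{for integers }a\ge1. \tag{C.2}
$$

We use two consequences of Stirling's formula, valid for $a\ge1$ with absolute constants:

$$
c(1+y)^{-1/2}e^{-(y-a)^2/a}\ \le\ P_a(y)\ \le\ Ca^{-1/2}e^{-c\min\{(y-a)^2/a,\ |y-a|\}}. \tag{C.3}
$$

Suppose first that $\psi\le2$. Then $\omega\le1/2$ and $\rho(a)=a^{\omega/2}e^{O(\omega)}$. Jensen's inequality and (C.3) give

$$
\sum_yP_a(y)^{1/\psi}\le\Big\{\sum_yP_a(y)^{1/2}\Big\}^{2\omega}\le\{C(a\vee1)^{1/4}\}^{2\omega}.
$$

Dropping the constraint on the sum in $W$ now gives the upper bound. For the lower bound, $\max_yP_a(y)\le a^{-1/2}$ implies $W(a)\ge a^{A/2}P_s(s)$, and $P_s(s)\ge cs^{-1/2}$.

Now suppose that $\psi>2$, so that $A\ge n/2$. If $a\le\psi$, bound $W(a)$ by its number of terms:

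$$
W(a)\le\binom{s+n-1}{n-1}\le\{e(1+a)\}^n. \tag{C.4}
$$

In this range $\rho(a\vee1)\asymp1+a$. If $a>\psi$, then (C.3) gives $\sum_yP_a(y)^{1/\psi}\le Ca^{-1/(2\psi)}\sqrt{a\psi}=C\rho(a)$. This proves the upper bound.

For the lower bound let $\sigma=\{a(a\wedge\psi)\}^{1/2}\le a$, and keep only the vectors with all $|y_i-a|\le\sigma/2$. By (C.3), each factor of $W$ is then at least $ca^{-1/(2\psi)}$. Among these vectors the most frequent sum is $na$, by symmetry and unimodality. So at least $(\sigma/2)^n/(n\sigma+1)$ of them have this sum. Since $\sigma a^{-1/(2\psi)}=\rho(a)$, the claim (C.2) follows.

*Step 2: the case $A\ge\sqrt n$.* Here $a_*=o(A)$, $\log n=o(A)$ and $a_*\log a_*\le\{1+o(1)\}A$. By (C.2),

$$
\log\lambda_{-C}(a_*)\ge n\log\rho(a_*)-(C_1+2)A .
$$

For $a=va_*$ with $v\ge1$, we have $\log(a\wedge n)-C\ge\frac13\log n$ for large $n$. So (C.1) and (C.2) give

$$
\log\lambda_C(a)\le n\log\rho(a_*)+A\,(C_1+1+2\log v-v/3).
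$$

For $a\le a_*/K$ they give

$$
\log\lambda_C(a)\le n\log\rho(a_*)+A\,(C_1+1-\tfrac12\log K).
$$

Each unit interval of $v$ contains at most $n^2=e^{o(A)}$ values of $a$. Summing proves the first assertion of (i), for a large absolute $K$.

Now let $\psi=n$, so that $a_*\sim n/\log n$. Apply Jensen's inequality to $W(a_*)$ under the uniform distribution on its terms. This distribution is the case of geometric $h_n$ in Appendix B, so $E(y_i-a_*)^2\le Ca_*^2$. With (C.3), we obtain

$$
W(a_*)\ge\binom{na_*+n-1}{n-1}e^{-Ca_*}=(ea_*)^ne^{o(n)}.
$$

Together with (C.4), this gives, uniformly for $1/K\le v\le K$,

$$
\log\frac{\lambda_C(va_*)}{\lambda_{-C}(a_*)}\le n(\log v-v+1)+o(n).
$$

The function $\log v-v+1$ is negative except at $v=1$. This proves the second assertion of (i).

*Step 3: the case $A<\sqrt n$.* By (C.1) and (C.2), $\log W(a)\le\sqrt n\,(C_1+1+2\log a)$ for $a\ge1$. For a large absolute $K$, it follows that $\lambda_C(a)\le n^{-a/4}$ whenever $a>K\sqrt n$ and $n$ is large. Also $\lambda_{-C}(1)\ge e^{-(C_1+1)\sqrt n}$. This gives the first inequality of (ii).

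For the second, let $\Pi_s$ be the multinomial distribution of $s$ balls in $n$ equally likely cells. Then

$$
W(s/n)=P_s(s)^{1/\psi}\sum_{\mathbf y}\Pi_s(\mathbf y)^{1/\psi}.
$$

The sum is nondecreasing in $s$, because $\Pi_{s+1}$ is an average of translates of $\Pi_s$ and $r\mapsto r^{1/\psi}$ is concave. Finally, $P_s(s)\asymp(1+s)^{-1/2}$, and uniformly in $\psi\ge1$,

$$
\sum_{s<n}(1+s)^{-1/(2\psi)}\le C\sum_{n\le s<2n}(1+s)^{-1/(2\psi)}.\qquad∎
$$

### D Proof of Proposition 2

Constants here may depend on $n$ and on the data. Keep only the imaginary samples with all $y_i^*\le\delta/\log\delta$. There are at least $(\delta/\log\delta)^n$ of them, and each satisfies $y_i^*\log y_i^*\le\delta$. With $s=\sum_iy_i^*$, for large $\delta$,

$$
m_\delta^*(\mathbf y^*)=\Gamma(s/\delta+\tfrac12)\,(\delta/n)^{s/\delta+1/2}\prod_i(y_i^*!)^{-1/\delta}\ge c\,\delta^{1/2}.
$$

The unnormalized power-posterior is $J_\ell(\beta)\prod_i\exp\{(y_i^*\eta_i-e^{\eta_i})/\delta\}$. Each factor of the product is at most $e$, and

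$$
\int e^{\eta/2}e^{(y_i^*\eta-e^\eta)/\delta}\,d\eta=\Gamma(y_i^*/\delta+\tfrac12)\,\delta^{y_i^*/\delta+1/2}\le C\delta^{1/2}.
$$

By (2.1), its normalizing constant is at most $C\delta^{d_\ell/2}$. On the unit ball, both the unnormalized power-posterior and the likelihood of $\mathbf y$ are bounded below. Multiplying these bounds gives $c\,\delta^{n-p_\ell/2}(\log\delta)^{-n}$.

Full column rank implies $p_\ell\le n-1$, so $n-p_\ell/2\ge3/2$. The integral against $\delta^{-2}$ therefore diverges. ∎
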